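# How much scaling does a KKT stopping criterion need? Tight first-order evaluation complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Haeser, Schuverdt, Secchin and Silva observed that an augmented Lagrangian code saves work when its stopping criterion divides the gradient of the Lagrangian by the size δ of the multipliers. We ask how much of this division is needed, and determine the worst-case cost of dividing by a function s(δ) instead. The setting is that of deterministic first-order methods in arbitrary dimension, with Euclidean norms, Lipschitz functions and gradients, an objective bounded below and a feasible starting point. Only evaluations are counted, and no constraint qualification is assumed. Let ε be the optimality tolerance and η the tolerance for feasibility and complementarity. Division by δ costs Θ(ε⁻² + log(1/η)) evaluations. Among nondecreasing s with s(δ)/δ nonincreasing, this cost is attained exactly when s(δ) is at least a constant multiple of √δ. Every unbounded s in this family makes the cost logarithmic in 1/η for fixed ε, whereas without scaling it is linear in 1/η. The upper bounds are attained with quadratic-penalty multipliers, which have the signs required by the Scaled-PAKKT condition.

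**Keywords:** Nonlinear optimization, Scaled stopping criteria, Evaluation complexity, Quasi-normality.

## 1 Introduction

Our subject is the termination of algorithms for

$$\text{Minimize } f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0,\quad x\in X. \tag{NLP}$$

Here $X\subset\mathbb R^n$ is nonempty, closed and convex, and $f,h,g$ are $C^1$ maps with values in $\mathbb R$, $\mathbb R^m$ and $\mathbb R^p$. The Lagrangian is $L(x,\lambda,\mu)=f(x)+\lambda^Th(x)+\mu^Tg(x)$.

A solver stops when the Karush-Kuhn-Tucker (KKT) conditions hold approximately. Andreani, Haeser, Schuverdt, Secchin and Silva [2] studied a criterion for ALGENCAN in which $\nabla_xL$ is first divided by the size $\delta$ of the multipliers, while feasibility and complementarity are left untouched. They proved that, thanks to the signs of the multipliers, the feasible limit points remain KKT under quasi-normality. They also reported savings on test problems. Scaling was later extended to the subproblems [4], and boundedness of the multipliers was characterized by an error bound [1].

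The choice in [2] is between dividing by $1$ and dividing by $\delta$. An intermediate divisor $s(\delta)$ gives a stronger certificate than $\delta$ does. We ask which is the smallest divisor that retains the full computational benefit.

Let $\varepsilon$ be the optimality tolerance and $\eta$ the tolerance for feasibility and complementarity. Consider problems with Lipschitz functions and gradients, an objective bounded below and a feasible starting point. With Euclidean norms and unrestricted dimension, we show that the best deterministic first-order method has the following worst-case cost.

| Divisor | Number of evaluations |
|---|---|
| $\delta^\theta$, $\ 1/2\le\theta\le1$ | $\Theta(\varepsilon^{-2}+\log(1/\eta))$ |
| $\delta^\theta$, $\ 0<\theta<1/2$ fixed | $\Theta(\min\{\varepsilon^{-1/\theta},\ \varepsilon^{-2}\eta^{2\theta-1}\}+\log(1/\eta))$ |
| $1$ | $\Theta(\varepsilon^{-2}\eta^{-1})$ |

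So the answer is $\sqrt\delta$. Moreover, relaxing optimality alone makes feasibility and complementarity exponentially cheaper, with no constraint qualification (CQ).

The closest earlier results are the following.

- Cartis, Gould and Toint obtained $O(\varepsilon^{-2})$ evaluations for a scaled criterion with tolerances of the same order [7]. For separate tolerances, their bound in [8] reads $O(\varepsilon^{-2}\eta^{-1})$ in the first-order case.
- Birgin, Gardenghi, Martínez, Santos and Toint [3] gave polynomial bounds for non-scaled criteria.
- A square-root divisor already appears in the work of Hinder and Ye [10], as the guarantee of a second-order barrier method for inequality constraints.
- Recent $O(\varepsilon^{-2})$ bounds with a single tolerance assume a restoration property that implies an error bound [13], or linear independence of the active gradients [11].

The stationarity and complementarity measures vary among these papers. We know of no earlier proof that the square root is necessary, nor of a bound logarithmic in $1/\eta$ for general equalities and inequalities without regularity assumptions. The last row of the table is included for comparison: its upper bound is what the prox-linear analysis of [9] gives for an exact penalty with parameter of order $1/\eta$.

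Section 2 defines the criteria and shows that limit points cannot distinguish between unbounded divisors. Section 3 contains the method and the upper bounds, including the case of an infeasible start. Section 4 gives the matching lower bounds, and section 5 concludes.

**Notation** $\|\cdot\|$ is the Euclidean norm or the induced operator norm. $P_X$ is the projection onto $X$, $N_X$ is its normal cone, and $z_+$ is the positive part of $z$. We write $c=(h,g)$, and $\nabla c$ is the transposed Jacobian. The letter $C$ denotes absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2 The s-scaled stopping criterion

**Definition 1.** A *scaling* is a nondecreasing function $s:[1,\infty)\to[1,\infty)$ such that $s(1)=1$ and $s(\delta)/\delta$ is nonincreasing. A point $x\in X$ with multipliers $(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$ satisfies the *$s$-scaled criterion* if

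$$\Big\|P_X\Big(x-\frac{\nabla_xL(x,\lambda,\mu)}{s(\delta)}\Big)-x\Big\|\le\varepsilon,\qquad \max\{\|h(x)\|,\ \|\min\{-g(x),\mu\}\|\}\le\eta, \tag{1}$$

where $\delta=\max\{1,\|(\lambda,\mu)\|\}$.

The choices $s\equiv1$ and $s(\delta)=\delta$ give the two criteria of [2], with Euclidean norms in place of supremum norms.

Recall that a feasible $x^*$ fails to be *quasi-normal* if there are a unit vector $(\lambda,\mu)$ with $\mu\ge0$ and points $x^k\in X$ converging to $x^*$ such that $P_X(x^*-\nabla c(x^*)(\lambda,\mu))=x^*$ and, for all $k$,

$$\lambda_ih_i(x^k)>0\ \text{ if }\lambda_i\ne0,\qquad \mu_jg_j(x^k)>0\ \text{ if }\mu_j\neq0. \tag{2}$$

**Definition 2.** A feasible $x^*$ is an *$s$-PAKKT point* if there are $x^k\to x^*$ and $(\lambda^k,\mu^k)$ satisfying (1), with tolerances tending to zero, such that one of the following holds:

1. the multipliers are bounded;
2. $\delta_k\to\infty$, and $(\lambda^k,\mu^k)/\delta_k$ tends to a vector $(\lambda,\mu)$ satisfying (2).

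For $s(\delta)=\delta$ this is, up to subsequences, the Scaled-PAKKT condition of [2]. The next observation adapts the proof of [2, Theorem 2].

**Proposition 1.** *For every unbounded scaling $s$, the $s$-PAKKT points are the feasible points that are KKT or are not quasi-normal.*

*Proof.* For $x\in X$ and $e\in\mathbb R^n$, it is standard that $\|P_X(x-\alpha e)-x\|$ is nondecreasing in $\alpha>0$ and that its quotient by $\alpha$ is nonincreasing.

Bounded multipliers yield KKT in the limit. In the unbounded case we may replace $s(\delta_k)$ by $\delta_k\ge s(\delta_k)$ in (1), and the limit violates quasi-normality.

Conversely, constant sequences serve for a KKT point. If quasi-normality fails, take $(\lambda,\mu)$ and $x^k$ as above. Then $r_k:=\|P_X(x^k-\nabla c(x^k)(\lambda,\mu))-x^k\|\to0$. Choose $1\le\delta_k\to\infty$ with $\delta_kr_k\to0$, and use the multipliers $\delta_k(\lambda,\mu)$. The first residual in (1) is at most $\|\nabla f(x^k)\|/s(\delta_k)+\delta_kr_k\to0$. The second tends to zero by (2). □

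Thus we must compare unbounded scalings by their cost. We use the following class of problems.

- **(A1)** On $X$, both $\nabla f$ and $\nabla c$ have norm at most $1$ and are $1$-Lipschitz.
- **(A2)** A feasible point $x^0$ is given, and $f(x^0)-\inf_Xf\le1$.

Other known constants reduce to these on dividing $f$ and $c$ by a common factor. This preserves the multipliers and changes the tolerances by that factor.

An *evaluation* returns $f,c,\nabla f,\nabla c$ at a point of $X$. A method knows $X$ and $x^0$, and all its other computations are free.

**Definition 3.** $E_s(\varepsilon,\eta)$ is the least $E$ such that some deterministic method, on every problem satisfying (A1) and (A2), in any dimensions, finds among its first $E$ evaluated points one that satisfies (1), together with multipliers.

We will describe $E_s$ by means of

$$W_s(\varepsilon,\eta):=\max\Big\{\frac{M}{\varepsilon^2s(M)^2}\ \Big|\ 1\le M\le\frac1\eta,\ \ \varepsilon s(M)\le1\Big\},\qquad \varepsilon,\eta\in(0,1). \tag{3}$$

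Taking $M=1$ shows that $W_s\ge\varepsilon^{-2}$.

## 3 A penalty method for scaled stopping criteria

It is convenient to allow any constraint $c(x)\in K$, with $K$ a known nonempty closed convex set. Put

$$\omega(b)=\operatorname{dist}(b,K),\qquad v(x)=\omega(c(x)).$$

Where $\omega>0$, it is differentiable and $\nabla\omega(b)=(b-P_K(b))/\omega(b)$. We call $(x,R)\in X\times\mathbb R_+$ *admissible* if $R=0$ or $v(x)>0$, and set

$$\operatorname{res}(x,R)=\operatorname{dist}\big(0,\ \nabla f(x)+R\nabla v(x)+N_X(x)\big).$$

Terms with a zero coefficient are omitted.

For (NLP), $K=\{0\}^m\times\mathbb R^p_-$. An admissible pair then defines the quadratic-penalty multipliers

$$(\lambda,\mu)=\rho\,(h(x),g(x)_+),\qquad \rho=R/v(x)\quad(\rho=0\text{ if }R=0). \tag{4}$$

They have norm $R$ and the signs in (2). With them, the two residuals in (1) are at most $\operatorname{res}(x,R)/s(\delta)$ and $v(x)$, respectively.

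The difficulty is that, without a CQ, a slightly infeasible iterate need not be close to any $\eta$-feasible point. Our method first descends at low accuracy and records its path. It then searches along the path for a place where $\eta$-feasibility is lost.

### 3.1 Proximal subproblems

For $t\in[0,1]$ and $z\in X$, define the penalty function and its convex model

$$\Phi_t=tf+(1-t)v,$$

$$\Phi_t^z(y)=t\,[f(z)+\nabla f(z)^T(y-z)]+(1-t)\,\omega\big(c(z)+\nabla c(z)^T(y-z)\big).$$

By (A1), both are $1$-Lipschitz on $X$, and

$$|\Phi_t^z(y)-\Phi_t(y)|\le\tfrac12\|y-z\|^2,\qquad y,z\in X. \tag{5}$$

Hence $\Phi_t+\frac12\|\cdot\|^2$ is convex on $X$, being the maximum over $z\in X$ of the convex functions $\Phi_t^z+\frac12\|\cdot\|^2-\frac12\|\cdot-z\|^2$.

We call $A=(t,y,u)$ a *triple* if $y\in X$ and $u+y$ is a subgradient at $y$ of this convex function, extended by $+\infty$ outside $X$. For $a>1$, $t\in[0,1]$ and $q\in\mathbb R^n$, exactly one triple with first component $t$ has $ay+u=q$. We denote it by $A_a(t,q)$. Its component $y$ minimizes

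$$\Phi_t+\tfrac a2\|\cdot\|^2-q^T(\cdot)\quad\text{on }X. \tag{6}$$

This is Minty's parametrization [14]. We measure differences of triples by

$$|A-A'|_a=2|t-t'|+\|(ay+u)-(ay'+u')\|.$$

A *step from $z$ with data $(a,t,q)$* returns the minimizer of (6) with $\Phi_t$ replaced by $\Phi_t^z$. This is the usual prox-linear step [9, 12], and it costs one evaluation.

**Lemma 1.** *Let $b\ge a\ge100$. Any two triples satisfy*

$$\|y-y'\|\le\frac{|A-A'|_a}{a-1},\qquad \|u-u'\|\le3|A-A'|_a,\qquad |A-A'|_b\le\frac{b-1}{a-1}|A-A'|_a. \tag{7}$$

*If $A_a(t,q)=(t,y,u)$, a step from $z$ with data $(a,t,q)$ returns $z^+$ with $\|z^+-y\|\le a^{-1/3}\|z-y\|$.*

*Proof.* The functions (6) associated with $A$ and $A'$ are $(a-1)$-strongly convex, and their difference is $|A-A'|_a$-Lipschitz. This gives the first inequality. The other two follow from it by the triangle inequality.

For the last claim, add the quadratic growth inequalities of (6) and of its model at their minimizers. By (5),

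$$\tfrac{2a-1}2\|z^+-y\|^2\le\tfrac12\|y-z\|^2+\tfrac12\|z^+-z\|^2\le\tfrac32\|y-z\|^2+\|z^+-y\|^2.$$

It remains to note that $3/(2a-3)\le a^{-2/3}$. □

A *$\zeta$-approximation* of $(t,y,u)$ is a vector $(t,\hat y,\hat u)$ with $\hat y\in X$, $\|\hat y-y\|\le\zeta$ and $\|\hat u-u\|\le\zeta$. Lemma 1 gives linear convergence to a prescribed triple. If we accept a nearby triple instead, in the spirit of Brøndsted and Rockafellar [5], the convergence becomes quadratic.

**Lemma 2.** *Let $a\ge100$, $r,\zeta\in(0,1]$ and $A=A_a(t,q)=(t,y,u)$. Given $z\in X$ with $\|z-y\|\le r$, one can compute a $\zeta$-approximation of a triple $A'$ with the same $t$ and with $|A-A'|_a\le r/100$, using*

$$O\Big(1+\log\Big(1+\frac{\log(1/\zeta)}{\log a}\Big)\Big)$$

*evaluations.*

*Proof.* Put $a_j=a^{2^j}$, $q_0=q$ and $z_0=z$. Obtain $z_{j+1}$ by twelve successive steps from $z_j$ with data $(a_j,t,q_j)$, and set

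$$q_{j+1}=q_j+(a_{j+1}-a_j)z_{j+1}.$$

Write $A^j=A_{a_j}(t,q_j)=(t,y_j,u_j)$. If $\|z_j-y_j\|\le r$, then $\|z_{j+1}-y_j\|\le ra_j^{-4}$. Also,

$$|A^{j+1}-A^j|_{a_{j+1}}=(a_{j+1}-a_j)\|z_{j+1}-y_j\|.$$

By (7), $\|y_{j+1}-y_j\|\le ra_j^{-4}$ and $\|u_{j+1}-u_j\|\le3ra_j^{-2}$. In particular $\|z_{j+1}-y_{j+1}\|\le r$, so these bounds hold for all $j$. Consequently $|A^J-A|_a\le\sum_j4ra_j^{-2}\le r/100$ for all $J$.

Take the first $J$ with $a_J\ge1/\zeta$. Then $(t,z_{J+1},q_J-a_Jz_{J+1})$ is a $\zeta$-approximation of $A^J$. □

### 3.2 The algorithm

Fix $\sigma=100$. For $x\in X$, the decrease predicted by the model is

$$D(t,x)=\max_{y\in X}\Big\{\Phi_t(x)-\Phi_t^x(y)-\frac\sigma2\|y-x\|^2\Big\}. \tag{8}$$

One evaluation at $x$ determines $D(\cdot,x)$. This function is convex and continuous, because the maximand is affine in $t$ and the maximum may be restricted to $\|y-x\|\le2/\sigma$. Since $\omega\ge0$,

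$$D(t,x)\le v(x)+t^2/(2\sigma). \tag{9}$$

---

**Algorithm 1** Penalty descent with path search

Choose $N\ge1$, put $\Delta=1/N$, and choose $0<\eta\le10^{-4}\Delta^2$. Put $\zeta=\eta^3$. A triple with a computed $\zeta$-approximation is called *low* if $v(\hat y)\le\eta/2$, and *high* otherwise.

**Step 1 (Descent).** For $k=0,1,\dots$:

- Let $t_k$ be the largest $t\in[0,1]$ with $D(t,x^k)\le\Delta t$. If $t_k=1$, go to Step 2.
- Let $x^{k+1}=x^k+d^k$ be the maximizer in (8) for $(t_k,x^k)$. If $v(x^{k+1})>\Delta t_k/4$, go to Step 2.

**Step 2 (Search along the path).** With $k$ the last index, let $\Gamma$ be the polygonal path through

$$(0,x^0),\ (t_0,x^0),\ (t_0,x^1),\ (t_1,x^1),\ \dots,\ (t_k,x^k).$$

If $t_k<1$, append the segment

$$\{(\beta t_k,\ x^{k+1}-\beta d^k)\mid 1\le\beta\le\min\{2,1/t_k\}\}. \tag{10}$$

The *base point* of a segment is the iterate that appears in its first endpoint. Associate with $(t,w)\in\Gamma$ the triple $A_\sigma(t,\sigma w)$. Subdivide $\Gamma$ by $O(N^3)$ nodes whose triples $V_0,\dots,V_S$ satisfy $|V_{j+1}-V_j|_\sigma\le\Delta^2/2$.

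To *probe* node $j\ge1$, take $O(\log 2N)$ steps from the base point, with data $(\sigma,t,\sigma w)$, to reach accuracy $r=\Delta^2$. Then apply Lemma 2 with $a=\sigma$, obtaining a triple $V_j'$. Put $V_0'=V_0=(0,x^0,0)$, which is known exactly and is low.

Probe node $S$. If $V_S'$ is low, set $B=V_S'$ and go to Step 4. Otherwise find by binary search an index $j$ such that $A:=V_j'$ is low and $B:=V_{j+1}'$ is high.

**Step 3 (Bisection).** Put $b_i=1+99(5/4)^i$ and $\ell_i=(3/4)^i\Delta^2$. For $i=0,1,\dots$, while $\ell_i>\eta$:

- Let $(t,q)$ be the average of the vectors $(t,b_i\hat y+\hat u)$ of $A$ and $B$.
- Apply Lemma 2 to $A_{b_i}(t,q)$ with $r=\ell_i$, starting from the point $\hat y$ of $A$.
- Replace $A$ by the resulting triple if it is low. Otherwise replace $B$ by it.

**Step 4 (Output).** Let $(t,\hat y,\hat u)$ be the approximation of $B$. Let $x$ result from one step from $\hat y$ with data $(\sigma,t,\sigma\hat y+\hat u)$, and evaluate at $x$. Return $x$ and $R=(1-\tau)/\tau$, where $\tau=\max\{t,\Delta\}$.

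---

We assume (A1) and (A2) throughout the analysis. The subdivision in Step 2 needs no evaluations, since $|\cdot|_\sigma$ depends only on the parameters $(t,w)$.

**Lemma 3.** *Step 1 is well defined, and its iterates satisfy*

$$t_k\ge\Delta,\qquad v(x^k)\le\Delta t_k/2,\qquad \|d^k\|^2\le\Delta t_k/50,\qquad f(x^{k+1})\le f(x^k)-\Delta/2.$$

*In particular, it generates at most $2N$ new points.*

*Proof.* The first two inequalities hold for $k=0$ by (9). Suppose they hold for $k$ and that $t:=t_k<1$. Write $x=x^k$, $x^+=x^{k+1}$ and $d=d^k$.

By continuity, $D(t,x)=\Delta t$. Strong concavity in (8) gives $\frac\sigma2\|d\|^2\le\Delta t$, which is the third inequality. By (5),

$$tf(x^+)\le\Phi_t(x^+)\le\Phi_t(x)-\Delta t\le tf(x)-\Delta t/2,$$

which is the fourth.

For $y\in X$ put $e=y-x^+$. Optimality of $x^+$ gives $\Phi_t^x(y)\ge\Phi_t^x(x^+)-\sigma d^Te$. Applying (5) at $y$ and at $x^+$, we get

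$$\Phi_t(y)\ge\Phi_t(x^+)-\sigma d^Te-\|e\|^2-\tfrac32\|d\|^2. \tag{11}$$

We also have the identity

$$\Phi_{\beta t}=\beta\Phi_t+(1-\beta)v. \tag{12}$$

For $\beta\in[0,1]$, relations (5), (11) and (12) imply

$$\Phi_{\beta t}(x^+)-\Phi_{\beta t}^{x^+}(y)\le(1-\beta)v(x^+)+\beta\sigma d^Te+\tfrac32\|e\|^2+\tfrac32\|d\|^2.$$

Subtracting $\frac\sigma2\|e\|^2$ and maximizing over $e$ yields

$$D(\beta t,x^+)\le(1-\beta)v(x^+)+(0.03+1.04\beta^2)\Delta t. \tag{13}$$

If Step 1 continues, then $v(x^+)\le\Delta t/4$, and (13) gives $D(t/2,x^+)\le\Delta t/2$. Therefore $t_{k+1}$ exists, $t_{k+1}\ge t/2$, and $v(x^+)\le\Delta t_{k+1}/2$.

If $t\ge2\Delta$, this shows $t_{k+1}\ge\Delta$. Otherwise $v(x^+)\le\Delta^2/2$, so (9) gives $D(\Delta,x^+)\le\Delta^2$, and again $t_{k+1}\ge\Delta$. □

The next lemma says that every nearly feasible triple on the path is nearly stationary.

**Lemma 4.** *Let $(t,y,u)$ be the triple associated with $(t,w)\in\Gamma$. Then $y$ is within distance $1$ of the base point, and*

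$$\|u\|^2\le C(\Delta t+v(y)). \tag{14}$$

*At the final point of $\Gamma$, either $t=1$ or $v(y)\ge\Delta^2/8$.*

*Proof.* The point $y$ minimizes $\Phi_t+\frac\sigma2\|\cdot-w\|^2$ on $X$, and $u=\sigma(w-y)$. If $w$ is the base point, then $\|y-w\|\le2/\sigma$ because $\Phi_t$ is $1$-Lipschitz. In general $w$ is within $1/7$ of the base point by Lemma 3, and (7) proves the first claim.

For $w\in X$, strong convexity gives $\Phi_t(w)\ge\Phi_t(y)+\frac{2\sigma-1}2\|y-w\|^2$. Together with (5), this implies

$$\tfrac{\sigma-2}2\|y-w\|^2\le D(t,w). \tag{15}$$

There are three kinds of segments.

*Segments with $w=x^j$ fixed.* The inequality $D(t,w)\le2\Delta t$ holds at both ends, by $D(0,x^0)=0$, by (13) with $\beta=1$, and by the choice of $t_j$. By convexity it holds throughout, and (15) gives $\|u\|^2\le C\Delta t$.

*Segments with $t=t_j$ fixed.* By (7), $u$ differs from its value at $(t_j,x^j)$ by at most $3\sigma\|d^j\|\le C\sqrt{\Delta t_j}$.

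*The segment (10).* Write $x^+=x^{k+1}$, $d=d^k$ and $e=y-x^+$. Comparing the minimizer $y$ with $x^+$ gives

$$\Phi_{\beta t_k}(y)-\Phi_{\beta t_k}(x^+)\le-\tfrac\sigma2\|e\|^2-\beta\sigma d^Te.$$

Bound the left side from below by (11) and (12). The terms in $d^Te$ cancel, leaving

$$(\tfrac\sigma2-2)\|e\|^2\le3\|d\|^2+(\beta-1)(v(y)-v(x^+)).$$

Since $u=-\sigma(e+\beta d)$, this proves (14).

Finally, if the path ends with $t<1$, then it ends at $\beta=2$. The last display then gives

$$v(y)\ge v(x^+)-3\|d\|^2\ge(0.25-0.06)\Delta t_k\ge\Delta^2/8.\qquad\square$$

**Proposition 2.** *There is an absolute constant $C_0\ge1$ such that, for all $N\ge1$ and $\eta\in(0,1)$, an admissible pair with*

$$v(x)\le\eta,\qquad R\le N,\qquad \operatorname{res}(x,R)\le C_0\sqrt{\max\{1,R\}/N},\qquad f(x)\le f(x^0)+C_0$$

*can be computed with $O(N+\log(1/\eta))$ evaluations.*

*Proof.* Replace $\eta$ by $\min\{\eta,10^{-4}\Delta^2\}$, which does not change the order of the bound, and run Algorithm 1.

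*Step 2.* Lemmas 1 and 4 justify the probes. If $V_j'$ is low, then $V_j=(t,y,u)$ satisfies

$$v(y)\le\eta/2+\zeta+\Delta^2/100<\Delta^2/8.$$

Hence (14) gives

$$\|u\|\le C\sqrt{\Delta\max\{t,\Delta\}}. \tag{16}$$

If this happens for $j=S$, then $t=1$ by Lemma 4.

*Step 3.* We claim that $|A-B|_{b_i}\le\ell_i$ at the start of round $i$. For $i=0$ this follows from $\Delta^2/2+2\Delta^2/100\le\Delta^2$.

In round $i$, the use of approximations changes $q$ by at most

$$(b_i+1)\zeta\le101\zeta/\ell_i\le101\eta^2\le\ell_i/20.$$

So $A_{b_i}(t,q)$ is within $0.55\ell_i$ of both $A$ and $B$ in $|\cdot|_{b_i}$. By (7), the starting point meets the hypothesis of Lemma 2. The new triple is then within $0.6\ell_i$ of both $A$ and $B$. Passing from $b_i$ to $b_{i+1}$ multiplies this by at most $5/4$, which proves the claim.

At termination, (7) shows that the components $y$ of $A$ and $B$ are within $\eta/99$ of each other. Since $A$ is low and $B$ is high, the approximation of $B$ satisfies

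$$\eta/2<v(\hat y)\le0.6\eta. \tag{17}$$

Moreover $\sum_i\ell_i\le4\Delta^2$. By (7), every component of the final $B$ is thus within $O(\Delta^2)$ of the corresponding component of a node triple $V_j$ with $V_j'$ low. This is also true when Step 3 is skipped. Hence $B=(t,y,u)$ satisfies (16) with a larger constant, and $y$ is within $O(1)$ of an iterate of Step 1.

*Step 4.* The triple $A_\sigma(t,\sigma\hat y+\hat u)$ is within $101\zeta$ of $B$ in $|\cdot|_\sigma$. Lemma 1 then gives $\|x-\hat y\|\le4\zeta$. Consequently $v(x)\le\eta$ and, by Lemma 3, $f(x)\le f(x^0)+C$.

Put $\tilde c=c(\hat y)+\nabla c(\hat y)^T(x-\hat y)$. Optimality of $x$ provides $\xi\in\partial\omega(\tilde c)$ with

$$\hat u-\sigma(x-\hat y)\in t\nabla f(\hat y)+(1-t)\nabla c(\hat y)\xi+N_X(x).$$

If Step 3 was skipped, then $t=1$, so $\xi$ plays no role and $R=0$. Otherwise (17) gives $v(x)\ge\eta/4$. Since $\|\tilde c-c(x)\|\le8\zeta^2$ and $I-P_K$ is nonexpansive, we then have

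$$\|\xi-\nabla\omega(c(x))\|\le2\|\tilde c-c(x)\|/v(x)\le64\zeta^2/\eta\le\zeta.$$

In both cases $(x,R)$ is admissible, and

$$\operatorname{dist}\big(0,\ t\nabla f(x)+(1-t)\nabla v(x)+N_X(x)\big)\le\|u\|+C\zeta\le C\sqrt{\Delta\tau}. \tag{18}$$

Replacing $t$ by $\tau$ changes the left side by at most $2\Delta\le2\sqrt{\Delta\tau}$. Division by $\tau$ gives

$$\operatorname{res}(x,R)\le C\sqrt{\Delta/\tau}=C\sqrt{(1+R)/N}.$$

Also $R\le1/\Delta=N$.

*Evaluations.* Put $H=\log(1/\eta)$. Step 1 costs $O(N)$. Step 2 makes $O(\log2N)$ probes, each of cost $O(\log2N+\log H)$, which is $O(N+H)$ in total.

Step 3 has $I=O(H)$ rounds, and $\log b_i\ge(i+1)\log(5/4)$. By Lemma 2 and the inequality $\log(1+\alpha)\le\sqrt\alpha$, its cost is

$$O\Big(\sum_{i<I}\Big(1+\sqrt{H/(i+1)}\Big)\Big)=O(I+\sqrt{HI})=O(H).\qquad\square$$

### 3.3 Complexity bounds

To treat slowly growing scalings, we also need a bound on the multipliers in terms of $\eta$.

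**Theorem 1.** *Assume (A1) and (A2). There is an absolute constant $C_1\ge1$ such that, for all $N\ge1$ and $\eta\in(0,1)$, a deterministic method computes, with $O(N+\log(1/\eta))$ evaluations, an admissible pair satisfying*

$$v(x)\le\eta,\qquad \delta:=\max\{1,R\}\le C_1\min\{N,1/\eta\},\qquad \operatorname{res}(x,R)\le C_1\sqrt{\delta/N}. \tag{19}$$

*Consequently, there is an absolute constant $C_2\ge1$ such that, for every scaling $s$ and all $\varepsilon,\eta\in(0,1)$,*

$$E_s(\varepsilon,\eta)\le C_2\,[\,W_s(\varepsilon/C_2,\eta)+\log(1/\eta)\,]. \tag{20}$$

*This bound is attained with multipliers of the form (4).*

*Proof.* Put $\eta'=\eta/(2C_0+3)$. Apply Proposition 2, with tolerance $\eta'$ and starting point $(x^0,0)$, to

$$\text{Minimize }\tfrac12(f(x)+\nu)\quad\text{s.t.}\quad(c(x),\eta'\nu)\in\operatorname{epi}\omega,\quad(x,\nu)\in X\times\mathbb R_+.$$

This problem satisfies (A1) and (A2). Its infeasibility measure is $\tilde v=(v(x)-\eta'\nu)_+/\sqrt2$. Indeed, $\omega(b)-\beta$ is $\sqrt2$-Lipschitz in $(b,\beta)$. When $\omega(b)>\beta\ge0$, one reaches the epigraph by moving $b$ toward $K$ and raising $\beta$, each by $(\omega(b)-\beta)/2$.

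Let $((x,\nu),\tilde R)$ be the output, and put $R=\sqrt2\tilde R\le\sqrt2N$. Then $(x,R)$ is admissible. The bound on the objective gives $\nu\le1+2C_0$, so $v(x)\le\eta'(\nu+\sqrt2)\le\eta$. The residual of the lifted problem is the distance from $0$ to

$$\tfrac12\big(\nabla f(x)+R\nabla v(x),\ 1-R\eta'\big)+N_X(x)\times N_{\mathbb R_+}(\nu).$$

Its first block gives the residual bound in (19). Since $N_{\mathbb R_+}(\nu)\subset\mathbb R_-$ and $\tilde R\le N$, its second block gives $R\eta'\le1+2C_0$. This proves (19).

For (20), put $\varepsilon'=\varepsilon/C_1^{3/2}$ and $N=W_s(\varepsilon',\eta)$. Let $M=\min\{\delta,N,1/\eta\}$, so that $M\le\delta\le C_1M$.

If $\varepsilon's(M)\le1$, then (3) gives $\sqrt{M/N}\le\varepsilon's(M)$. Otherwise the same inequality holds because $M\le N$. Thus

$$\operatorname{res}(x,R)\le C_1^{3/2}\sqrt{M/N}\le\varepsilon s(M)\le\varepsilon s(\delta),$$

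and the multipliers (4) satisfy (1). □

The feasible start can be dropped if, as usual, the method may stop at an approximate stationary point of the infeasibility.

**Corollary 1.** *Assume (A1) and $\sup_Xf-\inf_Xf\le1$, and let $x^0\in X$ satisfy $v(x^0)\le1$. Within the bound (20), with a larger $C_2$, one can compute either a point satisfying (1) or a point $x\in X$ with*

$$v(x)>\eta/2,\qquad \operatorname{dist}(0,\nabla v(x)+N_X(x))\le\varepsilon.$$

*Proof.* Take $N=W_s(\varepsilon/C_2,\eta)\ge C_2^2/\varepsilon^2$, $\Delta=1/N$ and $\zeta=(10^{-4}\Delta^2\eta)^3$. While $D(0,x)>\Delta$, move to the maximizer in (8). Each move lowers $v$ by more than $\Delta$, so there are at most $N$ moves.

At the last point $x$, inequality (15) shows that $A_\sigma(0,\sigma x)$ has $\|u\|\le C\sqrt\Delta$. Lemma 1 gives a $\zeta$-approximation of this triple in $O(\log(1/\zeta))$ steps.

If $v(\hat y)>3\eta/4$, the computation of Step 4 and the first inequality in (18), with $t=0$, give the second alternative. Otherwise $\hat y$ is feasible for the enlarged set $\{\omega\le3\eta/4\}$, whose infeasibility measure is $(v-3\eta/4)_+$. Apply Theorem 1 to this set from $\hat y$, with tolerance $\eta/4$. This yields (19) for the original problem with a larger $C_1$, and (1) follows as before. □

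Under quasi-normality, the form (4) transfers the bound to the non-scaled criterion.

**Corollary 2.** *Assume (A1) and (A2), that $X$ is compact, and that every feasible point of (NLP) is quasi-normal. Then (1) with $s\equiv1$ can be met in $O(\varepsilon^{-2}+\log(1/\eta))$ evaluations. The constant depends on the problem but need not be known.*

*Proof.* We argue as in [2, Theorem 1]. We claim that there is $\kappa\in(0,1)$ such that every admissible pair with $v(x)\le\kappa$ and $\operatorname{res}(x,R)\le\kappa\max\{1,R\}$ has $R\le1/\kappa$.

Otherwise there are pairs with $R_k\to\infty$, $v(x^k)\to0$ and $\operatorname{res}(x^k,R_k)/R_k\to0$. Along a subsequence, $x^k$ tends to a feasible $x^*$ and $(h(x^k),g(x^k)_+)/v(x^k)$ tends to a unit vector $(\lambda,\mu)$. Then (2) holds for large $k$, and $-\nabla c(x^*)(\lambda,\mu)\in N_X(x^*)$. This contradicts quasi-normality.

Now apply Theorem 1 with $N=2^j\varepsilon^{-2}$ and tolerance $2^{-j}\eta$, for $j=0,1,\dots$, until (1) holds. By (19) and the claim, this happens at the latest when $2^j\ge C_1^2/\kappa^2$. □

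## 4 Worst-case problems

The lower bounds allow arbitrary multipliers in (1). We use the following result of Carmon, Duchi, Hinder and Sidford [6, Proposition 1 and Lemmas 2 and 3].

> There is an absolute constant $\ell$ with the following property. For every integer $T\ge1$ and every deterministic first-order method, there is a smooth function $\bar F$ on some Euclidean space such that $\bar F(0)-\inf\bar F\le12T$, $\|\nabla\bar F\|\le23\sqrt T$, $\nabla\bar F$ is $\ell$-Lipschitz, and $\|\nabla\bar F\|>1$ at the first $T$ points that the method evaluates.

Given $\Lambda,\gamma>0$, put $c_0=\min\{1/(48\ell),1/529\}$ and $T=\lfloor c_0\Lambda/\gamma^2\rfloor$. If $T\ge1$, apply this result to the correspondingly rescaled method, and set

$$F(x)=\frac{\gamma^2\ell}{\Lambda}\Big[\bar F\Big(\frac{\Lambda x}{\gamma\ell}\Big)-\bar F(0)\Big].$$

Then $F(0)=0$, $F\ge-1/4$, $\|\nabla F\|^2\le\Lambda$, and $\nabla F$ is $\Lambda$-Lipschitz. Moreover $\|\nabla F\|>\gamma$ at the first $T$ evaluated points.

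**Theorem 2.** *There is an absolute constant $c_1>0$ such that, for every scaling $s$ and all $\varepsilon,\eta\in(0,1/8]$,*

$$E_s(\varepsilon,\eta)\ge c_1\,[\,W_s(4\varepsilon,\eta)+\log(1/\eta)\,].$$

*This remains true for problems with a single functional constraint whose feasible points are all quasi-normal.*

*Proof.* It suffices to bound $E_s$ below by a constant multiple of each term.

*The first term.* Fix $M\in[1,1/\eta]$ with $4\varepsilon s(M)\le1$. Put $\Lambda=\max\{2,M/4\}$ and $\gamma=2\varepsilon s(M)$. Then $1\le\Lambda/2\le M$ and $\eta\Lambda\le1/4$. Consider

$$\text{Minimize }\nu\quad\text{s.t.}\quad h(x,\nu):=\frac{F(x)-\nu}{\Lambda}=0,\qquad X=\{(x,\nu)\mid\nu\ge-1\},$$

starting at the origin. A method for these problems is a first-order method for $F$, so we may choose $F$ as above. Assumptions (A1) and (A2) hold, since $\|\nabla h\|^2\le(\Lambda+1)/\Lambda^2\le1$. Feasible points are interior to $X$ and have $\nabla h\neq0$, so they are quasi-normal.

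Suppose that (1) holds at $(x,\nu)$ with multiplier $\lambda$. Then $\nu\ge F(x)-\eta\Lambda\ge-1/2$. As $\varepsilon<1/2$, the projection in (1) is inactive, and therefore

$$|1-\lambda/\Lambda|\le\varepsilon s(\delta),\qquad |\lambda|\,\|\nabla F(x)\|/\Lambda\le\varepsilon s(\delta).$$

If $|\lambda|\le\Lambda/2$, then $\delta\le M$ and the first inequality gives $1/2\le1/4$. Hence $\delta=|\lambda|>\Lambda/2$. Because $s(\delta)/\delta$ is nonincreasing,

$$\|\nabla F(x)\|\le\varepsilon\Lambda\,s(\delta)/\delta\le2\varepsilon s(\Lambda/2)\le\gamma.$$

Thus $E_s\ge T+1$, which is also true when $T=0$. It follows that

$$E_s>c_0\Lambda/\gamma^2\ge c_0M/(4\varepsilon s(M))^2.$$

Maximizing over $M$ gives the first term.

*The second term.* We use a nested-interval adversary of the kind familiar from root finding [15]. Take $X=[0,1]$, $x^0=0$, $f(x)=-x$ and one constraint $g(x)\le0$. Put $\alpha_k=25^{-k}/600$. A *ramp* is the cubic that joins two given values, with zero slope at both ends of an interval.

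After $k$ evaluations, $g$ will be defined outside the interior of an interval $I_k$ of length $5^{-k}/2$, with $|g|\ge\alpha_k$ there. At the left and right ends of $I_k$ it will have values $-\alpha_k$ and $\alpha_k$, and zero slope. Start with $I_0=[0,1/2]$, $g(0)=-\alpha_0$ and $g=\alpha_0$ on $[1/2,1]$.

When the next point is requested, split $I_k$ into five equal parts. Choose as $I_{k+1}$ the second or the fourth part, so that it does not contain that point. Extend $g$ by

- a ramp from $-\alpha_k$ to $-\alpha_{k+1}$ on the first part;
- a ramp from $\alpha_{k+1}$ to $\alpha_k$ on the fifth part;
- constants between these ramps and $I_{k+1}$.

After $T$ evaluations, fill $I_T$ with a ramp.

A ramp of height $\alpha$ and width $w$ has second derivative at most $6\alpha/w^2$ in absolute value. This is at most $1$ for all our ramps, so (A1) and (A2) hold. The only zero of $g$ is interior and has $g'>0$, so every feasible point is quasi-normal.

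If $\alpha_T>\eta$, then $|g|>\eta$ at all $T$ points. A point with $g>\eta$ violates (1). At a point with $g<-\eta$ we have $x\le1/2$, and (1) forces $\mu\le\eta$. Then $\delta=1$ and $\nabla_xL\le-7/8$, so the first residual in (1) is at least $1/2>\varepsilon$. Therefore

$$E_s\ge\max\{1,\ \log_{25}(1/(600\eta))\},$$

which is at least a constant multiple of $\log(1/\eta)$. □

We can now answer the question of the introduction.

**Corollary 3.** *For tolerances $\varepsilon,\eta\in(0,1/8]$ and a scaling $s$, the following hold, with constants that may depend on $s$.*

1. *$E_s(\varepsilon,\eta)=\Theta(\varepsilon^{-2}+\log(1/\eta))$ if and only if $\inf_{\delta\ge1}s(\delta)/\sqrt\delta>0$. This condition is necessary even for $E_s(\varepsilon,\varepsilon)=O(\varepsilon^{-2})$.*
2. *Fix $\varepsilon$ and let $\eta\to0$. If $s$ is unbounded, then $E_s=\Theta(\log(1/\eta))$. If $s$ is bounded and $4\varepsilon\sup s\le1$, then $E_s=\Theta(1/\eta)$.*
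3. *For $s(\delta)=\delta^\theta$ with $0\le\theta\le1$, the order of $E_s$ is given by the table in section 1.*

*Proof.* If $s(\delta)\ge\kappa\sqrt\delta$, then $W_s(\varepsilon,\eta)\le(\kappa\varepsilon)^{-2}$, and Theorems 1 and 2 give the stated order. Conversely, for $M\ge1$ take $\varepsilon=\eta=1/(8M)$. Since $s(M)\le M$, Theorem 2 gives

$$\varepsilon^2E_s(\varepsilon,\varepsilon)\ge c_1M/(16s(M)^2).$$

If the left side is bounded, so is $M/s(M)^2$. This proves item 1.

If $s$ is unbounded, the restriction $\varepsilon s(M)\le1$ in (3) bounds $M$ independently of $\eta$. If $4\varepsilon\sup s\le1$, the choice $M=1/\eta$ gives $W_s(4\varepsilon,\eta)\ge1/\eta$, while always $W_s(\varepsilon,\eta)\le\varepsilon^{-2}\eta^{-1}$. This proves item 2.

For $s(\delta)=\delta^\theta$, we maximize $\varepsilon^{-2}M^{1-2\theta}$ over $1\le M\le\min\{\eta^{-1},\varepsilon^{-1/\theta}\}$, where the second bound is absent if $\theta=0$. The maximum is at the left end when $\theta\ge1/2$ and at the right end otherwise. This proves item 3. □

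## 5 Conclusions

All unbounded scalings have the same limiting theory, governed by quasi-normality. Their worst-case costs differ. For deterministic first-order methods under (A1) and (A2), the square root of the multiplier norm is, up to constants, the smallest scaling with cost $\Theta(\varepsilon^{-2}+\log(1/\eta))$. Dividing by the full norm weakens the certificate and does not improve this order.

The upper bound also applies to the scaled criterion of [2] with its original supremum norms. Indeed, $\delta\le\sqrt{m+p}\,\|(1,\lambda,\mu)\|_\infty$, so (19) meets that criterion in $O(\sqrt{m+p}\,\varepsilon^{-2}+\log(1/\eta))$ evaluations.

Algorithm 1 is a theoretical method: it uses known Lipschitz constants and exact solutions of convex subproblems. We do not claim that ALGENCAN attains these bounds. Replacing $\delta$ by $\sqrt\delta$ in an existing stopping criterion is nevertheless a small change, and its practical effect would be worth testing.
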